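# The Bias-Variance Frontier of Quantile Density Estimation Based on Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how small the bias of a quantile density estimator can be for a given variance $v$, when the data are biased by a known weight bounded away from zero and infinity. On Besov balls $B^s_{\nu,r}$ with $s-1/\nu\ge 1/2$, and for $v$ above an explicit negative power of $n$, the least $L^p$ bias has the order of the approximation error at resolution $nv$, $\sqrt{n\log(e\sqrt n\,v)}$ or $n$, according to the size of $v$. For $v\ge1$ this holds whenever $s\nu>1$. Thus resolutions beyond $\sqrt n$ cost exponentially in variance, and resolutions beyond order $n$ are unattainable. On local Sobolev classes of integer order $s\ge2$, with an almost everywhere continuous weight, we also find the exact $L^2$ trade-off across the transition at $\sqrt n$.

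**Keywords:** Bias-variance trade-off, Biased data, Lower bounds, Quantile density estimation, Wavelets.

**Mathematics Subject Classification (2010):** Primary 62G07; secondary 62G20.

## 1. Introduction

Let $X$ be a random variable on $[0,1]$ with positive density $f$, distribution function $F$ and quantile function $Q=F^{-1}$. Its quantile density (Parzen (1979)) is $q=Q'=1/f(Q)$. Under biased sampling we observe i.i.d. variables $Y_1,\dots,Y_n$ with density

$$g(y)=\mu^{-1}w(y)f(y),\qquad \mu=\int_0^1wf,$$

where the weight $w$ is known and $f$ and $\mu$ are not.

For direct data, $q$ has been estimated by kernels (Falk (1986), Jones (1992)), wavelets (Chesneau *et al.* (2016)) and local polynomials (Jacobsen and Neumeyer (2026)). Shirazi (2022) carried the wavelet method over to biased data, by inserting an estimator of $F$ into the coefficients $\beta_{jk}=\int\psi_{jk}(F(x))dx$. That paper remarks that the resulting estimators are only asymptotically unbiased. It uses levels up to $2^j\simeq n/(\log n)^2$, while its proofs invoke the restriction $2^j\le\sqrt{n\log n}$. The limit theorems of Falk and of Jacobsen and Neumeyer likewise need a bandwidth much larger than $n^{-1/2}$.

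We ask how far any estimator can reduce this bias and pass this resolution. In ordinary density estimation nothing happens at $\sqrt n$: a projection of resolution $m$ has variance $O(m/n)$ however large $m$ is. Lower bounds for such polynomial trade-offs were proved in Gaussian white noise by Low (1995) and by Derumigny and Schmidt-Hieber (2023). We know of no published counterpart for $q$.

In this study, for $w$ bounded away from zero and infinity, we show that the trade-off for $q$ has three regimes. Theorem 3.1 gives matching bounds over Besov balls, in the range of variances stated there. It follows that $\sqrt{n\log n}$ is the resolution limit for wavelet coefficients estimated with negligible relative bias and polynomial variance. Theorem 3.4 gives the exact constant between the first two regimes, on local Sobolev classes of integer order $s\ge2$ and for almost everywhere continuous $w$. There the weight enters exponentially, whereas in the minimax risk for $f$ it enters as a multiplicative coefficient of difficulty (Efromovich (2004)).

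Several ingredients are borrowed. We bound changes of expectation as Chapman and Robbins (1951) do. The link between bias and polynomial approximation is familiar from Paninski (2003) and Cai and Low (2011), and complex-analytic lower bounds from Polyanskiy and Wu (2019). Our estimator combines the Poisson product estimator (see Beskos *et al.* (2006)), the reflection of Hestenes (1941) and the filter of Pinsker (1980). In panel quantile regression, Arellano *et al.* (2026) interpret the bias caused by rank fluctuations as Gaussian smoothing with a resolution limit. Theorem 3.4 gives the least cost of undoing such smoothing in our model.

Section 2 defines the criterion and the estimator, and Section 3 states the results. Section 4 contains an example and the auxiliary results. All proofs are in Section 5.

## 2. Notations and estimators

A quantile density is here a positive continuous function on $[0,1]$ with integral one. It determines $Q(u)=\int_0^uq$, and hence $F$, $f$, $\mu$ and $g$. Let $1\le\nu,r\le\infty$, $s\nu>1$ and $1\le p<\infty$, and put

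$$\tau=s-1/\nu,\qquad \alpha=\min(\tau,1/2),\qquad s'=s-(1/\nu-1/p)_+ .$$

Let $\psi$ be a compactly supported orthonormal wavelet with more than $s$ vanishing moments and continuous derivatives. Write $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ and $\beta_{jk}(q)=\int q\psi_{jk}$.

An estimator is a jointly measurable function $\hat q(u)$ of $u$ and the data with $E_q\int|\hat q|<\infty$. Randomization is allowed, but averaging it out keeps the bias and does not increase the variance. For a class $\mathcal F$ and $0<v\le\infty$ we study

$$B_n(v)=\inf\Big\{\sup_{q\in\mathcal F}\|E_q\hat q-q\|_p:\ \sup_{q\in\mathcal F}\|\mathrm{sd}_q\,\hat q\|_p^2\le v\Big\},$$

where sd is the pointwise standard deviation. For $p=2$ the constraint bounds the integrated variance.

**Kernel and reflection.** Let $\Phi$ be a real, even, compactly supported $C^\infty$ function equal to one near zero. Put $K(y)=(2\pi)^{-1}\int\Phi(\xi)e^{i\xi y}d\xi$ and $K_m=mK(m\,\cdot)$. Fix an integer $R>s$, and let $\gamma_1,\dots,\gamma_R$ solve $\sum_d\gamma_d(-1/d)^k=1$ for $0\le k<R$. Set $\gamma_0=1$, $\gamma_{-d}=\gamma_d$ and

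$$H_0(t)=t,\qquad H_d(t)=-d\cdot t,\qquad H_{-d}(t)=1+d(1-t)\qquad(1\le d\le R).$$

We extend $q$ to the line by $\tilde q(t)=\sum_d\gamma_dq(H_d^{-1}t)$, summing over those $d$ with $H_d^{-1}t\in(0,1)$.

We use the following standard facts (see Triebel (1983)). The map $q\mapsto\tilde q$ is bounded from $B^s_{\nu,r}[0,1]$ to $B^s_{\nu,r}[-1,2]$. On a bounded interval, $B^s_{\nu,r}$ embeds in $C^\alpha$ and in $B^{s'}_{p,\infty}$. On bounded subsets of $B^{s'}_{p,\infty}(\mathbb R)$, convolution with $K_m$ has $L^p$ error $O(m^{-s'})$. As $K$ decays rapidly, they give

$$\|K_m*\tilde q-q\|_{L^p[0,1]}\le Cm^{-s'}\|q\|_{B^s_{\nu,r}},\tag{2.1}$$

also for $p=\infty$.

**The estimator.** Fix $0<\delta\le1/4$, and put $n'=\lfloor(1-\delta)n\rfloor$ and $\lambda=(1-2\delta)n$. Let $N$ be an independent Poisson variable with mean $\lambda$. For a bounded real function $Z$ define the real statistic

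$$U[Z]=\frac1{2\pi}\int\Phi(\xi/m)\prod_{l=1}^N\Big(1+\frac{i\xi Z(Y_l)}\lambda\Big)d\xi .$$

For given $u$, let $Z_{d,x}(y)=\{H_d(\mathbf 1\{y\le x\})-u\}/w(y)$, and set

$$U_m(u)=\sum_{d=-R}^R\gamma_d|H_d'|\int_0^1U[Z_{d,x}]\,dx,\qquad \hat q_m(u)=U_m(u)\,\mathbf 1\{N\le n'\}\cdot\frac1{n-n'}\sum_{l=n'+1}^n\frac1{w(Y_l)}.\tag{2.2}$$

In the analysis, $U_m$ is defined from an infinite i.i.d. sequence. The estimator $\hat q_m$ uses only $n$ observations.

## 3. Asymptotic results

### 3.1 Assumptions

- A.1: $w$ is measurable and $0<\omega_1\le w\le\omega_2<\infty$.
- A.2: $q$ belongs to the class $\mathcal F$ of quantile densities with $\|q\|_{B^s_{\nu,r}}\le M$ and $f\le f_2$. Here $s\nu>1$, $f_2>1$ and $M>\|1\|_{B^s_{\nu,r}}$.

The last two inequalities place the uniform law in the interior of the class. The letters $c,C$ denote positive constants that do not depend on $n$, $m$, $v$ or $q$.

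### 3.2 Main results

Put $s_0=s$ if $\nu\ge p$ and $s_0=\tau$ if $\nu<p$. Define

$$m_n(v)=\begin{cases}nv,&v\le n^{-1/2},\\ \min\big\{n,\ \sqrt{n\log(e\sqrt n\,v)}\big\},&n^{-1/2}\le v\le\infty.\end{cases}$$

**Theorem 3.1.** *Assume A.1 and A.2. Let $v_n=n^{-2s_0/(2s_0+1)}$ if $\tau\ge1/2$, and $v_n=1$ if $\tau<1/2$. For all large $n$ and all $v\in[v_n,\infty]$,*

$$c\,m_n(v)^{-s'}\le B_n(v)\le C\,m_n(v)^{-s'}.$$

*The upper bound is attained by (2.2).*

In particular, the bound $n^{-s/(2s+1)}$ on the $L^p$ error stated in Shirazi (2022) cannot hold on the whole range $s\nu>1$, for any estimator. For $p=2$, $\nu=1$ and $s=1.1$ it would imply $B_n(1)=O(n^{-11/32})$, whereas $B_n(1)\asymp(n\log n)^{-3/10}$.

The largest coefficients at level $j$ have order $2^{-j(\tau+1/2)}$ on $\mathcal F$. For $j=j_n\to\infty$, call estimators $T_{jk}$ *relatively unbiased* if

$$\max_k\sup_{q\in\mathcal F}|E_qT_{jk}-\beta_{jk}(q)|=o(2^{-j(\tau+1/2)}),$$

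the maximum being over those $k$ with $\operatorname{supp}\psi_{jk}\subset[0,1]$.

**Corollary 3.2.** *Assume A.1 and A.2, and let $j\to\infty$. Relatively unbiased estimators exist if and only if $2^j=o(n)$. For any fixed $b\ge0$, they exist with variances uniformly $O(n^b)$ if and only if $2^j=o(\sqrt{n\log n})$.*

Large variances become relevant when estimators are averaged.

**Corollary 3.3.** *Assume A.1, A.2, $\nu\ge2$ and $\tau\ge1/2$. Apply an estimator to each of $k$ independent samples of size $n$ and average the results. For large $n$, uniformly in $k$, the least worst-case mean integrated squared error of such an average has order*

$$(nk)^{-2s/(2s+1)}\ \text{ if }k\le n^{s-1/2},\qquad \big[n\min\{n,\log(ek/n^{s-1/2})\}\big]^{-s}\ \text{ otherwise}.$$

We turn to the exact constant. Fix a quantile density $\bar q\in C^\infty[0,1]$, with associated $\bar Q,\bar f,\bar\mu$. For $M>0$ and small $\varepsilon>0$, let $\mathcal W_\varepsilon$ consist of the quantile densities with $\|(q-\bar q)^{(s)}\|_2\le M$ and $\|q-\bar q\|_\infty\le\varepsilon$. Define

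$$V_{n,\varepsilon}(m)=\inf\Big\{\sup_{\mathcal W_\varepsilon}\int_0^1\mathrm{Var}_q\,\hat q(u)\,du:\ \sup_{\mathcal W_\varepsilon}\|E_q\hat q-q\|_2\le Mm^{-s}\Big\},$$

$$\rho(u)=\frac{\bar\mu\,\bar q(u)^2}{w(\bar Q(u))},\qquad \sigma^2(u)=\bar\mu\int_0^1\frac{(\mathbf 1\{t\le u\}-u)^2}{w(\bar Q(t))}\,dt .$$

The number $\sigma^2(u)$ is the asymptotic variance of the estimator of $F(\bar Q(u))$ due to Cox (1969). It equals $u(1-u)$ for direct data.

**Theorem 3.4.** *Assume A.1, let $w$ be continuous almost everywhere, and let $s\ge2$ be an integer. Suppose that $m^{2s}/n\to\infty$ and $m^2/n\to\theta\in[0,\infty)$. Then*

$$\lim_{\varepsilon\to0}\liminf_{n\to\infty}\frac nmV_{n,\varepsilon}(m)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac nmV_{n,\varepsilon}(m)=\mathcal V_w(\theta),$$

*where*

$$\mathcal V_w(\theta)=\frac1\pi\int_0^1\!\!\int_0^1\rho(u)\,(1-\xi^s)^2\exp\{\theta\sigma^2(u)\xi^2\}\,d\xi\,du .$$

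At $\theta=0$ this is the variance of Pinsker's filter. The exponential factor is the cost of deconvolving a normal error of variance $\sigma^2(u)/n$, although the model contains no measurement error.

## 4. An Example

Theorem 3.4 lets us compare a weight $w$ with direct sampling, $w=1$. By the Cauchy-Schwarz inequality $\int\rho\ge1$, with equality for $w=1/\bar f$, while direct sampling gives $\int\bar q^2$. So at $\theta=0$ a suitable weight beats direct sampling whenever $\bar f$ is not uniform.

For large $\theta$ the comparison reverses. Since $\sigma^2$ is continuous,

$$\lim_{\theta\to\infty}\frac1\theta\log\frac{\mathcal V_w(\theta)}{\mathcal V_1(\theta)}=\max_u\sigma^2(u)-\frac14\ \ge\ \sigma^2(1/2)-\frac14=\frac14\Big(\int w\bar f\int\frac{\bar f}w-1\Big).$$

This is positive unless $w$ is constant almost everywhere. Every other weight allowed in Theorem 3.4 is therefore exponentially worse than direct sampling as $\theta\to\infty$.

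**Example.** Take $\bar f=1$ and the weight used by Shirazi (2022), namely $w(x)=1$ for $x<0.3$ and $w(x)=x$ otherwise. The ratio $\mathcal V_w/\mathcal V_1$ is $0.755\,(0.3+\log(10/3))\approx1.135$ at $\theta=0$, and it exceeds $e^{0.033\,\theta}$ for large $\theta$.

### 4.1 Auxiliary results

**Proposition 4.1.** *Assume A.1 and A.2.*

*(a) There is $c_1>0$ such that, for large $n$, $1\le m\le c_1n$, $q\in\mathcal F$ and $0<u<1$,*

$$|E_q\hat q_m(u)-K_{m/\mu}*\tilde q(u)|\le Ce^{-cn},\qquad \mathrm{Var}_q\,\hat q_m(u)\le Cm^{-2\alpha}(e^{Cm^2/n}-1)+C/n .$$

*(b) Let $w$ be continuous almost everywhere, $\bar\mu=1$, $m\to\infty$ and $m^2/n\to\theta<\infty$. If $q_n\in\mathcal F$ are uniformly Lipschitz and converge uniformly to $\bar q$, then for almost every $u$,*

$$\limsup_n\frac nm\mathrm{Var}_{q_n}\hat q_m(u)\le\frac{\rho(u)}{2\pi(1-2\delta)}\int\Phi(\xi)^2\exp\Big\{\frac{\theta\sigma^2(u)\xi^2}{1-2\delta}\Big\}d\xi .$$

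The lower bounds use complex likelihood ratios. In the next lemma, norms and inner products are those of $L^2$ of the underlying law.

**Lemma 4.2.** *For bounded complex functions $A,\Delta$ with $EA(Y_1)=E\Delta(Y_1)=0$, let $L(A)=\prod_{l\le n}(1+A(Y_l))$ and $L'(A)\Delta=\partial_tL(A+t\Delta)|_{t=0}$. Then*

$$\|L(A)\|^2\le e^{n\|A\|^2},\qquad\|L'(A)\Delta\|^2\le\big(n\|\Delta\|^2+n^2|\langle\Delta,A\rangle|^2\big)e^{n\|A\|^2}.$$

*If $n\|\Delta\|^2\le1$, then also*

$$\|L(A+\Delta)-L(A)\|\le C\sqrt n\|\Delta\|e^{n\|A\|^2},\qquad\|L(A+\Delta)-L(A)-L'(A)\Delta\|\le Cn\|\Delta\|^2e^{n\|A\|^2}.$$

**Lemma 4.3.** *Let $q_0$ be a $C^\infty$ quantile density and $I\subset(0,1)$ a compact interval. Let $\kappa\in C^\infty[0,1]$ vanish on $Q_0(I)$, with integral $1$ to the left of $Q_0(I)$ and $-1$ to the right. Let $h$ be continuous and supported in $I$, with $\int h=0$ and $q_0+h>0$. Write $f_h$ for the density with quantile density $q_0+h$. For real $z$ with $f_0+z\kappa>0$, the density $f_{h,z}=f_h+z\kappa$ has quantile density*

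$$q_{h,z}=q_{0,z}+h(\cdot-z).$$

*Moreover, $q_{0,z}\to q_0$ with all derivatives as $z\to0$.*

We write $g_{h,z}=wf_{h,z}/\int wf_{h,z}$ and $E_{h,z}T=\int T\,g_{h,z}^{\otimes n}$. These formulas extend analytically to small complex $z$.

For the last proposition take $q_0=1$, and choose $I,\kappa$ so that in addition $\int w\kappa=0$. This is always possible. If $w$ is almost everywhere constant on $(0,1/3)$, take $I=[1/9,2/9]$ and $\kappa$ supported in $(0,1/3)$. Otherwise take $I=[1/3,2/3]$, and correct any admissible $\kappa$ by a smooth function of integral zero supported in $(0,1/3)$.

Let $m=2^j$. Let $\mathcal K$ index at least $cm$ wavelets $\psi_{jk}$ supported in disjoint subintervals of $I$ of length $O(1/m)$. For $S\subset\mathcal K$ put $h_S=a\sum_{k\in S}\psi_{jk}$, and write $S$ for $h_S$ in subscripts. Given $k\in\mathcal K$, let $S^+=S\cup\{k\}$ and $S^-=S\setminus\{k\}$. We use two schemes:

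- *dense:* $a=a_0m^{-s-1/2}$ and $S$ is arbitrary;
- *sparse:* $a=a_0m^{-\tau-1/2}$ and $S=\emptyset$.

Translates of $h_S$ have Besov norm at most $Cam^{\tau+1/2}|S|^{1/\nu}$. By Lemma 4.3, for small fixed $a_0,z_0>0$, both schemes give $q_{S^\pm,z}\in\mathcal F$ for $|z|\le z_0$.

**Proposition 4.4.** *Assume A.1 and A.2. Fix an integer $\Lambda\ge1$ and let $j$ be large. There are a constant $\Gamma_\Lambda>0$ and probability measures $\Pi,\Pi'$ on $[-z_0,z_0]$, none depending on $S$, $k$ or $T$, such that in either scheme every integrable statistic $T$ satisfies*

$$\tfrac12\Gamma_\Lambda a\le\sum_\pm\int|E_{S^\pm,z}T-\beta_{jk}(q_{S^\pm,z})|\,\Pi(dz)+\mathcal R.\tag{4.3}$$

*With $c_0>0$ independent of $\Lambda$, the remainder has these properties:*

*(i) $\mathcal R=0$ if $\Lambda m>n$;*

*(ii) $\mathcal R\le2e^{-c_0\Lambda^2m^2/n}\sup_{\mathcal F}(E_qT^2)^{1/2}$;*

*(iii) if $na^2\le a_0^2$, then $\mathcal R\le C\sqrt n\,a\,e^{-c_0\Lambda^2m^2/n}\int\mathrm{sd}_{S,z}(T)\,\Pi'(dz)$.*

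## 5. Proof

**Proof of Proposition 4.1.** The Poisson generating function gives

$$E\prod_{l\le N}\Big(1+\frac{i\xi Z(Y_l)}\lambda\Big)\Big(1+\frac{i\xi'Z'(Y_l)}\lambda\Big)=\exp\Big\{i\xi EZ+i\xi'EZ'-\frac{\xi\xi'EZZ'}\lambda\Big\}.$$

Expanding in powers of $EZZ'$ and integrating, we obtain

$$EU[Z]=K_m(EZ),\qquad \mathrm{Cov}(U[Z],U[Z'])=\sum_{k\ge1}\frac{(EZZ')^k}{k!\,\lambda^k}K_m^{(k)}(EZ)K_m^{(k)}(EZ').$$

Since $H_d$ is affine, $EZ_{d,x}=(H_d(F(x))-u)/\mu$. The substitution $t=H_d(F(x))$ yields $EU_m(u)=\mu K_{m/\mu}*\tilde q(u)$, which is bounded. With $t=u+\mu y/m$ it also yields

$$\mathrm{Var}\,U_m(u)=\mu^2\sum_{k\ge1}\frac{m^{2k}}{k!\,\lambda^k}\Big\|\int K^{(k)}(y)\,G_k(u+\mu y/m)\,dy\Big\|^2.\tag{5.4}$$

Here the norm is that of $L^2(g^{\otimes k})$, and

$$G_k(t)=\sum_{d:\,H_d^{-1}t\in(0,1)}\gamma_d\,q(H_d^{-1}t)\,Z_{d,Q(H_d^{-1}t)}^{\otimes k}.$$

(a) The functions $Z_{d,x}$ are uniformly bounded, and $\|Z_{d,x}-Z_{d,x'}\|^2\le C|F(x)-F(x')|$. Hence $\|G_k\|\le C^k$, and $G_k$ is $\alpha$-Hölder with constant $C^k$ on each of $(-1,0)$, $(0,1)$ and $(1,2)$. Because $\sum_{d\ge1}\gamma_d=1$, both one-sided limits at $0$ equal $q(0)(-u/w)^{\otimes k}$, and both at $1$ equal $q(1)((1-u)/w)^{\otimes k}$. Therefore

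$$\|G_k(t)-G_k(u)\|\le C^k|t-u|^\alpha\quad\text{for almost all real }t.\tag{5.5}$$

Also $\int K^{(k)}=0$ and $(1+y^2)|K^{(k)}(y)|\le C^k$. Subtracting $G_k(u)$ inside (5.4) shows that its $k$th term is at most $m^{-2\alpha}(Cm^2/n)^k/k!$. Thus $\mathrm{Var}\,U_m(u)\le m^{-2\alpha}(e^{Cm^2/n}-1)$.

We have $P(N>n')\le e^{-cn}$. For $m\le c_1n$ with $c_1$ small, the Cauchy-Schwarz inequality shows that truncation changes the mean by at most $Ce^{-cn}$. The truncated variable has variance at most $\mathrm{Var}\,U_m+(EU_m)^2P(N>n')$. The last factor of (2.2) is independent of it, with mean $1/\mu$ and variance $O(1/n)$. Consequently

$$\mathrm{Var}\,\hat q_m(u)\le(\mu^{-2}+C/n)\,\mathrm{Var}\,U_m(u)+C/n,\tag{5.6}$$

and (a) follows.

(b) Now (5.5) holds with exponent $1/2$, the densities converge uniformly to $\bar f$, and $\mu\to1$. Let $w$ be continuous at $\bar Q(u)$. Write $Z_t=Z_{0,Q(t)}$, and take $t=u+\mu y/m$ and $t'=u+\mu y'/m$. Then

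$$\|Z_t\|^2\to\sigma^2(u),\qquad m\|Z_t-Z_{t'}\|^2\to|y-y'|/w(\bar Q(u)).$$

The inner product of $Z_t-Z_{t'}$ with a bounded function is $O(1/m)$. So the $k$ terms of the telescoping sum for $Z_t^{\otimes k}-Z_{t'}^{\otimes k}$ have mutual inner products $O(m^{-2})$. As $q_n(t)-q_n(t')=O(1/m)$,

$$m\|G_k(t)-G_k(t')\|^2\to k\,\sigma(u)^{2k-2}\rho(u)\,|y-y'|.$$

Since $\int K^{(k)}=0$, the squared norm in (5.4) equals $-\frac12\iint K^{(k)}(y)K^{(k)}(y')\|G_k(t)-G_k(t')\|^2dy\,dy'$. Furthermore,

$$-\frac12\iint K^{(k)}(y)K^{(k)}(y')|y-y'|\,dy\,dy'=\|K^{(k-1)}\|_2^2=\frac1{2\pi}\int\xi^{2k-2}\Phi(\xi)^2d\xi .$$

The bounds in (a) justify dominated convergence in $y,y'$ and $k$. Summing the series and using (5.6) proves (b). □

**Proof of Lemma 4.2.** By independence, $\|L(A)\|^2=(1+\|A\|^2)^n$. We have $L'(A)\Delta=\sum_l\Delta(Y_l)\prod_{l'\ne l}(1+A(Y_{l'}))$, and its squared norm is

$$n\|\Delta\|^2(1+\|A\|^2)^{n-1}+n(n-1)|\langle\Delta,A\rangle|^2(1+\|A\|^2)^{n-2}.$$

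On the circle $|t|=2/(\sqrt n\|\Delta\|)$, the polynomial $L(A+t\Delta)$ has norm at most $e^{n\|A\|^2+4}$. By Cauchy's estimate, its $k$th coefficient has norm at most $e^{n\|A\|^2+4}(\sqrt n\|\Delta\|/2)^k$. Sum over $k\ge1$ and over $k\ge2$. □

**Proof of Lemma 4.3.** Outside $Q_0(I)$ we have $F_h=F_0$. On $Q_0(I)$ the distribution function of $f_{h,z}$ is $F_h+z$. Hence $q_{h,z}=(q_0+h)(\cdot-z)$ on $I+z$, and $q_{h,z}$ does not depend on $h$ elsewhere. The last claim follows from the inverse function theorem. □

**Proof of Proposition 4.4.** Since $\int w\kappa=0$, the density $g_{S,z}$ is affine in $z$. So $D(z)=E_{S^+,z}T-E_{S^-,z}T$ is a polynomial of degree at most $n$. By Lemma 4.3,

$$\beta_{jk}(q_{S^+,z})-\beta_{jk}(q_{S^-,z})=a\Psi(mz),\qquad\Psi(y)=\int\psi(x)\psi(x-y)dx .$$

Consider the modulated Fejér kernel

$$W(t)=e^{i(\Lambda+1)mt}\,\frac{\sin^2(mt/2)}{2\pi m\sin^2(t/2)},\qquad\int_{-\pi}^\pi|W|=1.$$

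Rescaling by $m$, dominated convergence and Fourier inversion give

$$\int_{-\pi}^\pi\Psi(mz_0\sin t)W(t)dt\to\Gamma_\Lambda:=\frac1{2\pi}\int|\widehat\psi(\xi)|^2\big(1-|\Lambda+1-z_0\xi|\big)_+d\xi .$$

The limit is positive because the Fourier transform $\widehat\psi$ is a nonzero entire function. This proves (4.3), where $\Pi$ is the image of $|W(t)|dt$ under $t\mapsto z_0\sin t$ and

$$\mathcal R=\Big|\int_{-\pi}^\pi D(z_0\sin t)W(t)dt\Big|.$$

We have $W(t)=e^{i\Lambda mt}P(e^{it})$ for a polynomial $P$, which gives (i).

Suppose that $\Lambda m\le n$. The integrand is entire and periodic, so we may replace $t$ by $t+i\eta$ with $0<\eta\le1$. The circular means of $|P|$ increase with the radius, hence $\int|W(t+i\eta)|dt\le e^{-\Lambda m\eta}$. Let $\Pi'$ be the normalized image of $|W(t+i\eta)|dt$ under $t\mapsto z_0\sin t$.

Put $z=z_0\sin t$ and $z'=z_0\sin(t+i\eta)$. For each of the sets $S^\pm$, one of which is $S$, the function $A=g_{S^\pm,z'}/g_{S^\pm,z}-1$ is centered under $g_{S^\pm,z}$ and has norm at most $C\eta$. By Lemma 4.2,

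$$|D(z')|\le e^{Cn\eta^2}\sum_\pm(E_{S^\pm,z}T^2)^{1/2}.$$

Next, $f_{S^+}-f_{S^-}$ is bounded by $Ca\sqrt m$ and supported in an interval of length $O(1/m)$. Thus $\Delta=(g_{S^+,z'}-g_{S^-,z'})/g_{S,z}$ is centered under $g_{S,z}$ and has norm at most $Ca$. Under $g_{S,z}$, the number $D(z')$ is the expectation of $T$ times a difference of two products, and this difference has mean zero. If $na^2\le a_0^2$ and $a_0$ is small, Lemma 4.2 gives

$$|D(z')|\le C\sqrt n\,a\,e^{Cn\eta^2}\mathrm{sd}_{S,z}(T).$$

Taking $\eta=\Lambda m/(2Cn)$ proves (ii) and (iii). □

**Proof of Theorem 3.1.**

*The upper bound.* Take $m=\epsilon\,m_n(v)$ with a small constant $\epsilon$. By (2.1) and Proposition 4.1(a), the bias is at most $Cm^{-s'}$.

If $\tau\ge1/2$, the pointwise variance is at most $C(m/n)e^{Cm^2/n}$. For $v\le n^{-1/2}$ this is at most $C\epsilon v\le v$. For larger $v$, with $\ell=\log(e\sqrt n\,v)\ge1$, it is at most

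$$C\epsilon n^{-1/2}\sqrt\ell\,e^{C\epsilon^2\ell}\le n^{-1/2}e^{\ell-1}=v.$$

If $\tau<1/2$ and $v\ge1$, the variance is at most $C(\epsilon^2n)^{-\alpha}(e\sqrt n\,v)^{C\epsilon^2}+C/n$. This is at most $v$ when $C\epsilon^2\le\alpha$ and $n$ is large.

*The lower bound.* Let $\hat q$ satisfy the variance constraint and have worst-case bias $b$. We may assume $b\le1$. Choose $m=2^j\in[C_1m_n(v),2C_1m_n(v))$ with $C_1$ large. Apply Proposition 4.4 with $\Lambda=1$ to $T=\int\hat q\psi_{jk}$, using the dense scheme if $\nu\ge p$ and the sparse scheme otherwise. In both cases $a=a_0m^{-s_0-1/2}$. For any function $\varphi$,

$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\int|\varphi\psi_{jk}|\le Cm^{-1/2}\|\varphi\|_p,\qquad\int|\varphi\psi_{jk}|\le Cm^{1/p-1/2}\|\varphi\|_p.\tag{5.7}$$

Average (4.3) over $k$, and in the dense scheme also over all $S$. In the dense scheme, the sum over $S^\pm$ averages to twice the same expression at $S$, so the first inequality of (5.7) applies to the bias. In the sparse scheme use the second. After division by $a$,

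$$c\le Cm^{s'}b+\bar{\mathcal R}/a,$$

where $\bar{\mathcal R}$ is the averaged remainder. It remains to show that $\bar{\mathcal R}/a\le c/2$. This is clear from (i) if $m>n$, so let $m\le n$.

If $\tau\ge1/2$, then $m\ge n^{1/(2s_0+1)}$, so $na^2\le a_0^2$. We have $\mathrm{sd}\,T\le\int|\psi_{jk}|\,\mathrm{sd}\,\hat q$, and the reference law in (iii) does not depend on $k$. The first inequality of (5.7) therefore gives

$$\bar{\mathcal R}/a\le C\sqrt{nv/m}\;e^{-c_0m^2/n}\le C/\sqrt{C_1}.$$

The last step holds in both ranges of $v$ once $2c_0C_1^2\ge1$.

If $\tau<1/2$ and $v\ge1$, then $E_qT^2\le Cmv$. By (ii), for large $C_1$,

$$\bar{\mathcal R}\le C\sqrt{nv}\,(\sqrt n\,v)^{-c_0C_1^2}\le Cn^{-s-1},$$

whereas $a\ge a_0n^{-s-1/2}$. In all cases $b\ge cm^{-s'}$. □

**Proof of Corollary 3.2.** Let $T_{jk}=\int\hat q_m\psi_{jk}$. By (2.1) with $p=\nu$, Proposition 4.1(a) and Hölder's inequality, its bias is at most $C(2^j/m)^s2^{-j(\tau+1/2)}$. Take $m=c_1n$ for the first claim. For the second take $m=\epsilon\sqrt{n\log n}$, which gives bounded variance.

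Conversely, use the sparse scheme. If $2^j\ge\epsilon n$ along a subsequence, choose $\Lambda>1/\epsilon$, so that $\mathcal R=0$. If $2^j\ge\epsilon\sqrt{n\log n}$ along a subsequence and the second moments are $O(n^b)$, choose $\Lambda$ large. Then either (i) applies, or (ii) gives $\mathcal R\le Cn^{b/2-c_0\Lambda^2\epsilon^2}=o(a)$. In each case (4.3) excludes a bias of order $o(a)$. □

**Proof of Corollary 3.3.** The least risk is within a factor two of $\inf_v\{B_n(v)^2+v/k\}$, with $p=2$. Since $B_n$ is nonincreasing and $B_n(v_n)^2\asymp v_n$, we may restrict to $v\ge v_n$.

If $k\le n^{s-1/2}$, the two terms balance at $nv=(nk)^{1/(2s+1)}\le\sqrt n$. Otherwise put $x=k/n^{s-1/2}$. The choice $v=\sqrt{x/n}$ gives the upper bound. For the lower bound, use the first term when $v\le x/\sqrt n$ and the second when $v>x/\sqrt n$. □

**Proof of Theorem 3.4.** Multiplying $w$ by a constant changes nothing, so let $\bar\mu=1$. For small $\varepsilon$, the classes $\mathcal W_\varepsilon$ are uniformly Lipschitz and lie in one class of the form A.2 with $\nu=r=2$. The limits in $\varepsilon$ exist by monotonicity.

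*The upper bound.* For each $\delta$ choose $\Phi$ supported in $[-2,2]$ with

$$0\le1-\Phi(\xi)\le\min\{1,(1-\delta)|\xi|^s\},$$

in such a way that $\Phi(\xi)\to(1-|\xi|^s)_+$ as $\delta\to0$. By (2.1) and Proposition 4.1(a), there is $C_2$ such that $\hat q_{C_2m}$ has $L^2$ bias at most $\frac12\delta Mm^{-s}$. Its pointwise variance is $O(m/n)$. Choose $\eta>0$ so that its integrated variance outside $[\eta,1-\eta]$ is at most $\delta m/n$. Let $\hat q=\hat q_m$ on $[\eta,1-\eta]$ and $\hat q=\hat q_{C_2m}$ elsewhere.

Let $h=q-\bar q$. Let $\chi\in C_c^\infty(0,1)$ take values in $[0,1]$ and equal one on $[\eta/2,1-\eta/2]$. Since $\bar q$ is smooth and $K$ decays rapidly, the bias of $\hat q_m$ on $[\eta,1-\eta]$ is

$$K_{m/\mu}*(\chi h)-\chi h+o(m^{-s}),$$

uniformly. By Plancherel's theorem, the main term has norm at most $(1-\delta)(\mu/m)^s\|(\chi h)^{(s)}\|_2$.

As $\varepsilon\to0$, we have $\mu\to1$ and, by interpolation, $\|h^{(k)}\|_2\to0$ for $k<s$, uniformly on $\mathcal W_\varepsilon$. So $\hat q$ satisfies the bias constraint for small $\varepsilon$ and large $n$.

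The estimator does not depend on $\varepsilon$. Apply Proposition 4.1(b) along arbitrary sequences $n\to\infty$, $\varepsilon\to0$ and $q\in\mathcal W_\varepsilon$, and integrate over $[\eta,1-\eta]$, using the bound in (a) for domination. Letting $\delta\to0$ gives the upper bound $\mathcal V_w(\theta)$.

*The lower bound.* Fix $\varepsilon$, and let $\hat q$ satisfy the bias constraint. Passing to a subsequence, we may assume that its worst-case integrated variance $V$ is $O(m/n)$. Fix small $\delta,\eta>0$.

*Step 1: least favorable translations.* For $u\in[\eta,1-\eta]$ put

$$\zeta_u(y)=\frac{\mathbf 1\{y\le\bar Q(u)\}-u}{\sigma^2(u)w(y)},\qquad\kappa_u=\bar f\Big(\zeta_u-\int\zeta_u\bar f\Big).$$

The functions $\kappa_u$ are uniformly bounded. Each has integral $1$ to the left of $\bar Q(u)$ and $-1$ to the right, and $\mathrm{Var}_{\bar q}\{(\kappa_u/\bar f)(Y_1)\}=\sigma^{-2}(u)$.

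Partition $[\eta,1-\eta]$ into finitely many short intervals $I$. For each $I$, take $\kappa_u$ with $u\in I$, set it to zero near $\bar Q(I)$, smooth it, and rescale its two parts to restore their integrals. We obtain smooth functions $\kappa_I$ vanishing near $\bar Q(I)$. The numbers $J_I=\mathrm{Var}_{\bar q}\{(\kappa_I/\bar f)(Y_1)\}$ satisfy

$$\max_I\sup_{u\in I}|J_I^{-1}-\sigma^2(u)|\to0\quad\text{as the mesh tends to zero.}\tag{5.8}$$

Fix the partition. Let $\varphi_m$ be the $N(0,1/m)$ density and $z_1=m^{-1/4}$. Consider the densities $\bar f+\sum_Iz_I\kappa_I$, where the $z_I$ are independent with density proportional to $\varphi_m$ on $[-z_1,z_1]$. Their quantile densities tend to $\bar q$ with all derivatives, uniformly in $(z_I)$.

Fix $I$, and write $z=z_I$, $\kappa=\kappa_I$ and $J=J_I$. We apply Lemma 4.3 with $f_0=\bar f+\sum_{I'\ne I}z_{I'}\kappa_{I'}$. The estimates in Steps 2 to 4 are uniform in all the coordinates $z_{I'}$ and $z$.

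*Step 2: the bias constraint.* Let $\chi=\chi_I\neq0$ be smooth and supported in $I$, with $0\le\chi\le1$. Fix $\xi\in(0,1)$, and put

$$\Omega=m\xi,\qquad a=\frac{\sqrt2(1-\delta)M}{\Omega^s\|\chi\|_2},\qquad h=h_1+ih_2=\frac a{i\Omega}\big(\chi(u)e^{i\Omega u}\big)',$$

with $h_1,h_2$ real. Then $\int h_k=0$ and $\|h_k^{(s)}\|_2\to(1-\delta)M$. Hence $q_{\pm h_k,z}\in\mathcal W_\varepsilon$ for large $n$. Also $na^2\to0$. Define

$$T_\xi=\int\hat q(u)\chi(u)e^{-i\Omega u}du,\qquad D(z)=\frac12\sum_{k=1}^2i^{k-1}\big(E_{h_k,z}T_\xi-E_{-h_k,z}T_\xi\big).$$

By Lemma 4.3, for real $z$,

$$D(z)=\int\{h(u-z)+b_1(u)+ib_2(u)\}\chi(u)e^{-i\Omega u}du,$$

where $b_1,b_2$ are real and $\|b_k\|_2\le Mm^{-s}$. The term in $h$ equals $ae^{-i\Omega z}(\|\chi\|_2^2+o(1))$. The rest has modulus at most $\sqrt2Mm^{-s}\|\chi\|_2$. Therefore

$$\mathrm{Re}\,e^{i\Omega z}D(z)\ge a\|\chi\|_2^2\Big(1-\frac{\xi^s}{1-\delta}-o(1)\Big),\qquad|z|\le z_1.\tag{5.9}$$

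*Step 3: a bound off the real axis.* Let $y_0=\Omega/(nJ)$ and $0\le y\le y_0$, so that $ny^2=O(1)$. Under $g_{0,z}$, consider the centered functions

$$A=\frac{g_{0,z+iy}}{g_{0,z}}-1,\qquad\Delta_{\pm k}=\frac{g_{\pm h_k,z+iy}-g_{0,z+iy}}{g_{0,z}},\qquad\Delta=\frac12\sum_{k=1}^2i^{k-1}(\Delta_k-\Delta_{-k}).$$

With $\zeta=\kappa/f_{0,z}$ we have $A=iy(\zeta-E\zeta)/(1+iyE\zeta)$. Hence $n\|A\|^2=nJy^2+o(1)$.

The primitive of $h_k$ is $O(a/m)$, so $F_{\pm h_k}-F_0=O(a/m)$. Since $h_k'=O(am)$, it follows that

$$f_{\pm h_k}/f_0=1\mp(h_k/q_0)\circ F_0+o(a)$$

uniformly. The functions $w(Q_0)/q_0$ converge in $L^1$ to $w(\bar Q)/\bar q$, so the Riemann-Lebesgue lemma gives $\int w(f_{\pm h_k}-f_0)=o(a)$. Thus $\Delta_{\pm k}=O(a)$ and $\Delta=-(h/q_0)\circ F_0+o(a)$ uniformly. In particular,

$$\|\Delta\|^2=a^2\Big(\int\chi^2/\rho+o(1)\Big).$$

The function $\Delta$ is centered and is $o(a)$ on the support of $\kappa$, so $\langle\Delta,A\rangle=o(ay)$. Now $D(z+iy)=E_{0,z}[T_\xi\mathcal L]$, where

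$$\mathcal L=\frac12\sum_{k=1}^2i^{k-1}\{L(A+\Delta_k)-L(A+\Delta_{-k})\}$$

has mean zero. By Lemma 4.2, $\|\mathcal L-L'(A)\Delta\|=O(na^2)=o(\sqrt n\,a)$. The same lemma and the Cauchy-Schwarz inequality give

$$|D(z+iy)|\le\sqrt n\,a\Big(\int\chi^2/\rho+o(1)\Big)^{1/2}e^{nJy^2/2}\,\mathrm{sd}_{0,z}(T_\xi),\tag{5.10}$$

where the variance of a complex statistic is $E|T-ET|^2$.

*Step 4: shifting the contour.* Integrate $\varphi_m(z)e^{i\Omega z}D(z)$ around the rectangle $[-z_1,z_1]\times[0,y_0]$. We have

$$|\varphi_m(z+iy)|=\varphi_m(z)e^{my^2/2},\qquad my_0^2\to0,\qquad\Omega y_0=nJy_0^2\to\theta\xi^2/J .$$

By (5.10) and $V=O(m/n)$, the vertical sides contribute $O(ame^{-\sqrt m/2})=o(a)$. Use (5.9) on the lower side and (5.10) on the upper side. After Jensen's inequality we obtain

$$\liminf_n\ n\,\mathbb E\,\mathrm{Var}\,T_\xi\ \ge\ \frac{\|\chi\|_2^4}{\int\chi^2/\rho}\Big(1-\frac{\xi^s}{1-\delta}\Big)_+^2e^{\theta\xi^2/J},$$

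where $\mathbb E$ averages over all the coordinates $(z_I)$. This averaging law depends on neither $\xi$ nor $I$.

*Step 5: summation.* Define $T_\xi$ by the same formula for all $\xi>0$. As $\hat q$ is real, Plancherel's theorem gives

$$\int\chi_I^2\,\mathrm{Var}\,\hat q=\frac m\pi\int_0^\infty\mathrm{Var}\,T_\xi\,d\xi .$$

Since $\sum_I\chi_I^2\le1$, Fatou's lemma yields

$$\liminf_n\frac nmV\ge\frac1\pi\sum_I\frac{\|\chi_I\|_2^4}{\int\chi_I^2/\rho}\int_0^1\Big(1-\frac{\xi^s}{1-\delta}\Big)_+^2e^{\theta\xi^2/J_I}d\xi .$$

Let $\chi_I$ tend to the indicator of $I$. The prefactor becomes $|I|$ times the harmonic mean of $\rho$ on $I$. Next let the mesh tend to zero, using (5.8) and the fact that $\rho$ is bounded above and below and is continuous almost everywhere. Finally let $\delta,\eta\to0$. The right side tends to $\mathcal V_w(\theta)$. □
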